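# Derivative-free composite nonsmooth optimization with many outer functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$ be black boxes with Lipschitz derivatives. Let $h_1,\dots,h_m$ be convex functions with a common Lipschitz constant, known in advance but otherwise unrelated. We ask how many evaluations are needed to find an $\epsilon$-critical point of every function $f(x)+h_j(c(x))$, when $f$ and $c$ obey a known bound on the initial level sets. Separate runs take $O(nm\epsilon^{-2})$ evaluations. For $r\ge2$, a deterministic trust-region algorithm is given that takes $O(nm^{1-1/r}\epsilon^{-2})$ evaluations, and never more than $O(n\epsilon^{-2r}\log 2m)$. For fixed $r$, large $n$ and $m=O(\epsilon^{-r})$, the first bound is optimal, even among randomized algorithms. For $r=1$, if the level-set bound holds for all convex functions with the given Lipschitz constant, then $O(n\epsilon^{-2})$ evaluations serve all of them at once.

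**Keywords** Nonsmooth optimization · Derivative-free optimization · Trust-region methods · Warm starts · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 90C56 · 90C30 · 90C31 · 68Q25

## 1 Introduction

We study the list of composite problems

$$\min_{x\in\mathbb R^n}\ \Phi_h(x)\equiv f(x)+h(c(x)),\qquad h\in\mathcal H=\{h_1,\dots,h_m\}.\tag{1}$$

The smooth functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$ are the same in all problems, and only their values are available. The outer functions $h_j$ are known, convex and Lipschitz. Such lists arise when one simulator is fitted to several data sets under several loss functions, when constraints are imposed with different bounds and penalties, and when several decision makers scalarize the same objectives.

The case $m=1$ is well understood. Grapiglia et al. (2016) proposed a derivative-free trust-region algorithm that reaches an $\epsilon$-critical point in $O(|\log\epsilon|\epsilon^{-2})$ evaluations for fixed $n$. Garmanjani et al. (2016) obtained $O(n^2\epsilon^{-2})$, and Davar and Grapiglia (2024) obtained $O(n\epsilon^{-2})$. In high dimension the last bound is optimal already for smooth problems (Xia and Yuan 2026; see also Peng et al. 2026).

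The algorithm of Grapiglia et al. (2016) builds models of $f$ and $c$ that do not depend on $h$. Nevertheless, when it is applied in their Section 6 to several penalty functions, the complexity bound is multiplied by the number of these functions. It is natural to ask how much of the work can be shared between different outer functions.

Earlier work on sharing falls into three groups. The first exploits closeness of the problems, as in warm starts after a perturbation (Yildirim and Wright 2002) or along a parameter path (Giesen et al. 2012). The second exploits closeness of the solutions, assuming that the running time is bounded by the distance from the starting point to the solution (Srinivas and Blum 2025). The third consists of multiobjective methods that maintain a list of points (Custódio et al. 2021). These seek Pareto criticality, so the user does not prescribe the outer functions.

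The argument of the first group applies to (1) as follows. If each problem is started where the previous one stopped, the total decrease is controlled by the length of the tour $h_1,h_2,\dots$ in the uniform norm. For translates of one function by vectors in a bounded set, there is a tour of length $O(m^{1-1/r})$ (Few 1955). In general, however, $m$ convex Lipschitz functions can have mutual distances of order $(\log m)^{-2/r}$ (Bronshtein 1976). The argument then saves only a logarithmic factor.

We show that an arbitrary list is, in the worst case, no harder than a list of translates. Assume that the derivatives of $f$ and $c$ are Lipschitz and that $f$ and $c$ are bounded on the initial level sets, with known constants. Treating these constants and $r$ as fixed, our results are the following.

- For $r\ge2$, all $m$ problems can be solved with $O(nm^{1-1/r}\epsilon^{-2})$ evaluations, and also with $O(n\epsilon^{-2r}\log2m)$ evaluations (Theorem 1). Thus, with two outputs, $m$ unrelated problems cost at most as much as $O(\sqrt m)$ worst-case single problems.
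- For $r=1$, if the level-set bound holds for every outer function, then $O(n\epsilon^{-2})$ evaluations produce an $\epsilon$-critical point for every outer function simultaneously (Theorem 2).
- If $n$ is at least of order $\epsilon^{-2}|\log\epsilon|$ and $m=O(\epsilon^{-r})$, then every randomized algorithm needs $\Omega(nm^{1-1/r}\epsilon^{-2})$ evaluations (Theorem 3). For the stronger form of criticality that Theorem 1 delivers, the bounds match for all $m$, up to a factor $\log 2m$.

We are not aware of earlier bounds with a polynomial saving in $m$ for arbitrary outer functions. The main device is to choose the order of the problems during the run, using a price function on the range of $c$.

Section 2 collects the assumptions and the facts about models. Section 3 describes the algorithm, and Section 4 analyzes it. The case $r=1$ is treated in Section 5, and the lower bound in Section 6.

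## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $x_0$ for the starting point. One *evaluation* returns the pair $(f(x),c(x))$. An *outer function* is a convex function $h:\mathbb R^r\to\mathbb R$ with $|h(b)-h(b')|\le\|b-b'\|_\infty$. Other Lipschitz constants are absorbed by scaling $c$.

Following Yuan (1985) and Cartis et al. (2011), let

$$l^h(x,s)=f(x)+\nabla f(x)^Ts+h(c(x)+J_c(x)s),\qquad \psi^h_\rho(x)=l^h(x,0)-\min_{\|s\|\le\rho}l^h(x,s).$$

**Definition 1** A point $x$ is *$(\epsilon,\rho)$-critical* for $h$ if $\psi^h_\rho(x)\le\epsilon\rho$. It is *$\epsilon$-critical* if this holds with $\rho=1$.

The second notion is the one used by Grapiglia et al. (2016). By convexity, $\psi^h_\rho(x)/\rho$ is nonincreasing in $\rho$, so a smaller radius gives a stronger requirement.

We use the following assumptions, with known constants $L$ and $D$.

**A1** The functions $f,c_1,\dots,c_r$ have $L$-Lipschitz gradients on $\mathbb R^n$.

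**A2** Every member of $\mathcal H$ is an outer function.

**A3** If $\Phi_h(x)\le\Phi_h(x_0)$ for some $h\in\mathcal H$, then

$$\|c(x)-c(x_0)\|_\infty\le D\quad\text{and}\quad f(x)\ge f(x_0)-D.\tag{2}$$

For infinite families we require A3 for all outer functions, which is equivalent to the next assumption.

**A4** The inequalities (2) hold on $\mathcal L=\{x: f(x)\le f(x_0)+\|c(x)-c(x_0)\|_\infty\}$.

For example, A3 holds if $f$ is bounded below and the $h_j$ are translates of a norm by vectors in a bounded set. Assumption A4 holds if $f-2\|c\|_\infty$ is bounded below. Throughout,

$$0<\epsilon\le\min\{L,\sqrt{LD}\},\qquad K\equiv LD\epsilon^{-2}\ge1.$$

The *model at $x$* consists of $f(x)$, $c(x)$ and the forward-difference approximations of $\nabla f(x)$ and $J_c(x)$ with increment $\epsilon/(32L\sqrt n)$. It costs $n+1$ evaluations. Substituting these approximations in $l^h$ and $\psi^h_\rho$ defines $\tilde l^h$ and $\eta^h_\rho$. A *step of radius $\Delta$ for $h$* replaces $x$ by $x+s$, where $s$ minimizes $\tilde l^h(x,s)$ subject to $\|s\|\le\Delta$.

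The first estimate below is the finite-difference form of Theorem 1 in Grapiglia et al. (2016).

**Lemma 1** *Suppose that A1 holds and let $h$ be an outer function. Then $|\psi^h_\rho(x)-\eta^h_\rho(x)|\le\epsilon\rho/32$. Moreover, a step of radius $\Delta$ for $h$ satisfies*

$$\Phi_h(x)-\Phi_h(x+s)\ge\eta^h_\Delta(x)-\epsilon\Delta/32-L\Delta^2.\tag{3}$$

*Proof* Each of the $r+1$ gradients is approximated with error at most $\epsilon/64$. Hence $|l^h(x,s)-\tilde l^h(x,s)|\le\epsilon\|s\|/32$, which gives the first claim. Together with the Taylor estimate $\Phi_h(x+s)\le l^h(x,s)+L\|s\|^2$, it also gives (3). □

**Lemma 2** *Suppose that A1 and A4 hold. Then $\|\nabla c_i(x)\|\le4\sqrt{LD}$ for all $x\in\mathcal L$ and all $i$.*

*Proof* The functions $F_\pm=f-f(x_0)\pm(c_i-c_i(x_0))$ have $2L$-Lipschitz gradients, and $|F_\pm|\le2D$ on $\mathcal L$. Outside $\mathcal L$ they are positive. Thus, for $x\in\mathcal L$,

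$$\|\nabla F_\pm(x)\|^2\le4L\,(F_\pm(x)-\inf F_\pm)\le16LD.$$

The claim follows from $2\nabla c_i=\nabla F_+-\nabla F_-$. □

## 3 Algorithm

In this section and the next, $r\ge2$. To explain the method, suppose that a function $\phi$ on the range of $c$ has the following property: for every $b$, there is an unsolved $h$ such that $h-\phi$ is minimal at $b$. Select this $h$ for $b=c(x)$. Then every decrease of $\Phi_h$ from $x$ produces at least the same decrease of $f+\phi(c)$, so $f+\phi(c)$ is a merit function for all problems together. The difficulty is to preserve the property as solved functions are removed, while changing $\phi$ very little.

Fix an integer *level* $\ell\ge0$. Divide the cube $c(x_0)+[-D,D]^r$ into $N=2^{r\ell}$ cubes of side $w=2^{1-\ell}D$. Their centers are called *sites* and form a set $V$. For $0\le i\le\ell$, let $\Pi_i$ be the orthogonal projection of $\mathbb R^V$ that averages over the sites in each dyadic subcube of side $2^iw$. Thus $\Pi_0=I$, and $\Pi_\ell$ takes the overall mean. Define

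$$M=\frac1{3w}\sum_{i=1}^{\ell}2^{-3i/2}(I-\Pi_i).\tag{4}$$

**Lemma 3** *Let $r\ge2$ and $\phi\in\mathbb R^V$.*

(a) *If a site $p$ satisfies $\phi(p)-\phi(q)\le\|p-q\|_\infty$ for all $q\in V$, then $(M\phi)(p)<1$.*

(b) *If $\phi$ has mean zero, then $\|\phi\|_\infty^2\le29w\,\phi^TM\phi$.*

*Proof* In case (a) we have $((I-\Pi_i)\phi)(p)\le2^iw$. Hence

$$(M\phi)(p)\le\frac13\sum_{i\ge1}2^{-i/2}=\frac{1+\sqrt2}3<1.$$

For (b), write $\phi=\sum_{i=1}^\ell\phi^i$ with $\phi^i=(\Pi_{i-1}-\Pi_i)\phi=\Pi_{i-1}(I-\Pi_i)\phi$. The vector $\phi^i$ is constant on groups of $2^{r(i-1)}\ge4^{i-1}$ sites. So, for every $p$,

$$4^{i-1}\phi^i(p)^2\le\|\phi^i\|^2\le\phi^T(I-\Pi_i)\phi.$$

The Cauchy–Schwarz inequality now gives

$$\phi(p)^2\le\Big(\sum_{i=1}^\ell3w\,2^{3i/2}4^{1-i}\Big)\phi^TM\phi\le12(1+\sqrt2)\,w\,\phi^TM\phi.\qquad\square$$

**Definition 2** For a nonempty set $U\subseteq\mathcal H$, the *price* $\phi_U$ is the maximizer of

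$$E_U(\phi)=\frac N{|U|}\sum_{h\in U}\min_{p\in V}\big(h(p)-\phi(p)\big)-\frac12\phi^TM\phi\tag{5}$$

over the vectors $\phi\in\mathbb R^V$ of mean zero. A function $h\in U$ is *tight* at $p$ if $p$ minimizes $h-\phi_U$ over $V$.

By Lemma 3(b), $E_U$ is strongly concave on this subspace, so the price exists and is unique. The first term of (5) is the Kantorovich dual of the problem of distributing the members of $U$ evenly over the sites. Dyadic decompositions are a standard tool for such matching problems (Ajtai et al. 1984). The quadratic term allows an uneven distribution, but the next lemma shows that it never leaves a site empty.

**Lemma 4** *Suppose that A2 holds. Then, at every site, some member of $U$ is tight. Moreover, $\|\phi_U\|_\infty\le2D$.*

*Proof* Write $\phi=\phi_U$. The optimality conditions give probability vectors $\pi_h$, each supported on the sites where $h$ is tight, such that $\frac N{|U|}\sum_h\pi_h+M\phi$ is a constant vector. The entries of $M\phi$ sum to zero, so the constant is 1:

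$$\frac N{|U|}\sum_{h\in U}\pi_h(p)=1-(M\phi)(p),\qquad p\in V.\tag{6}$$

Call a site *occupied* if some member of $U$ is tight there. If $h$ is tight at $q$, then

$$\phi(p)-\phi(q)\le h(p)-h(q)\le\|p-q\|_\infty\quad\text{for all }p\in V.\tag{7}$$

Suppose that unoccupied sites exist, and let $p$ have the smallest price among them. Then $\phi(p)-\phi(q)\le\|p-q\|_\infty$ for occupied $q$ by (7), and for unoccupied $q$ by the choice of $p$. By Lemma 3(a), the right-hand side of (6) is positive at $p$. So $p$ is occupied, a contradiction.

Therefore $\phi(p)-\phi(q)\le2D$ for all sites $p$ and $q$, by (7). Since $\phi$ has mean zero, $\|\phi\|_\infty\le2D$. □

Let $\Delta=\epsilon/(4L)$. We say that $x$ *certifies* $h$ if

$$\Phi_h(x)\le\Phi_h(x_0)\quad\text{and}\quad\eta^h_\Delta(x)\le\tfrac34\epsilon\Delta.\tag{8}$$

Once the model at $x$ is built, (8) can be tested for every $h$ without further evaluations.

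**Algorithm 1** (Trust-Region Algorithm with Prices)

**Step 0** Let $\ell_*$ be the smallest integer with $2^{\ell_*}\ge36K$. Build the model at $x_0$, and let $U_1$ consist of the members of $\mathcal H$ that $x_0$ does not certify. Set $t:=1$.

**Step 1** If $U_t=\emptyset$, return for each $h\in\mathcal H$ a point that certified it, and stop. Otherwise, let $\ell_t$ be the largest level $\ell\le\ell_*$ with $2^{r\ell}\le|U_t|$. Compute the price $\phi_t=\phi_{U_t}$ at this level.

**Step 2** Choose $h^t\in U_t$ that is tight at the site nearest to $c(x_{t-1})$. Ties between sites are broken by a fixed rule.

**Step 3** Start from whichever of $x_0$ and $x_{t-1}$ has the smaller value of $\Phi_{h^t}$. Take steps of radius $\Delta$ for $h^t$, building the model at each new point, until a point certifies $h^t$. Call this point $x_t$.

**Step 4** Let $U_{t+1}$ consist of the members of $U_t$ that $x_t$ does not certify. Set $t:=t+1$ and go to Step 1.

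*Remark 1* Maximizing (5) in Step 1 amounts to a convex quadratic program with $O(m)$ variables and $O(m^2)$ constraints. It requires no evaluations of $f$ or $c$.

## 4 Worst-case complexity analysis

We first bound the change of the price when functions are removed. The argument is the usual stability argument for regularized problems (see Bousquet and Elisseeff 2002), combined with Lemma 3(b).

**Lemma 5** *Let $\emptyset\ne U'\subseteq U$ and $\theta=1-|U'|/|U|$. At any fixed level,*

$$\|\phi_{U'}-\phi_U\|_\infty\le58\,wN\theta.$$

*Proof* Put $e=\phi_{U'}-\phi_U$ and $a_h=\min_V(h-\phi_U)-\min_V(h-\phi_{U'})$. Then $|a_h|\le\|e\|_\infty$. By strong concavity, both $E_U(\phi_U)-E_U(\phi_{U'})$ and $E_{U'}(\phi_{U'})-E_{U'}(\phi_U)$ are at least $\frac12e^TMe$. When these two differences are added, the quadratic terms cancel. Thus

$$e^TMe\le N\Big(\frac1{|U|}\sum_{h\in U}a_h-\frac1{|U'|}\sum_{h\in U'}a_h\Big)\le2N\theta\|e\|_\infty.$$

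Lemma 3(b) gives $\|e\|_\infty^2\le58wN\theta\|e\|_\infty$. □

**Theorem 1** *Suppose that A1–A3 hold and $r\ge2$. For each of the $m$ functions $h\in\mathcal H$, Algorithm 1 returns a point $x$ with $\Phi_h(x)\le\Phi_h(x_0)$ that is $(\epsilon,\rho)$-critical for all $\rho\ge\epsilon/(4L)$, and in particular $\epsilon$-critical. The total number of evaluations is at most*

$$C\,(n+1)\,K\,\min\big\{m^{1-1/r},\ (72K)^{r-1}(1+\ln m)\big\},\tag{9}$$

*where $C$ is an absolute constant.*

*Proof* By Lemma 1, a point that certifies $h$ satisfies

$$\psi^h_\Delta(x)\le\tfrac{25}{32}\epsilon\Delta.\tag{10}$$

It remains to count evaluations. All points in Step 3 satisfy the first inequality of (8) for $h^t$, so a step is taken only when the second fails. By (3), each step decreases $\Phi_{h^t}$ by at least

$$\big(\tfrac34-\tfrac1{32}-\tfrac14\big)\epsilon\Delta\ge\frac D{9K}.$$

By A3, Step 3 therefore terminates, and $x_t$ satisfies (2).

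Call one pass through Steps 1–4 a *round*. Each round removes at least $h^t$, so the number $T$ of rounds is finite. Each round also contains a step, because neither $x_0$ nor $x_{t-1}$ certifies $h^t$. If $S$ is the total number of steps, then $T\le S$, and the algorithm uses $(n+1)(S+1)$ evaluations. With $b_t=c(x_t)$, we have

$$\frac{SD}{9K}\le\sum_{t=1}^T\big[\Phi_{h^t}(x_{t-1})-\Phi_{h^t}(x_t)\big]\le D+\sum_{t=1}^T\big[h^t(b_{t-1})-h^t(b_t)\big].\tag{11}$$

Put $u_t=|U_t|$ and $\theta_t=1-u_{t+1}/u_t$. The levels $\ell_t$ are nonincreasing. Consider the rounds $t=\alpha,\dots,\beta$ that use one given level, and let $p_t$ be the site of that level nearest to $b_t$. Since $\|b_t-p_t\|_\infty\le w/2$ and $h^t$ is tight at $p_{t-1}$,

$$h^t(b_{t-1})-h^t(b_t)\le w+\phi_t(p_{t-1})-\phi_t(p_t).$$

By Lemmas 4 and 5, the price terms sum to

$$\phi_\alpha(p_{\alpha-1})-\phi_\beta(p_\beta)+\sum_{t=\alpha}^{\beta-1}(\phi_{t+1}-\phi_t)(p_t)\le4D+58wN\sum_{t=\alpha}^{\beta}\theta_t.$$

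Let $\bar m=\min\{m,2^{r\ell_*}\}$. The number of levels used is at most $1+\ell_1\le2^{\ell_1}\le\bar m^{1/r}\le\bar m^{1-1/r}$. Dividing (11) by $D$, we obtain

$$\frac S{9K}\le5\bar m^{1-1/r}+\sum_{t=1}^T2^{1-\ell_t}\big(1+58\cdot2^{r\ell_t}\theta_t\big).\tag{12}$$

First consider the rounds with $\ell_t<\ell_*$. They satisfy $2^{r\ell_t}\le u_t<2^{r(\ell_t+1)}$, so $u_t\le\bar m$ and $2^{1-\ell_t}\le4u_t^{-1/r}$. Both $1$ and $2^{r\ell_t}\theta_t$ are at most $u_t-u_{t+1}$. These rounds contribute to the sum in (12) at most

$$236\sum_{t:\,\ell_t<\ell_*}(u_t-u_{t+1})u_t^{-1/r}\le236\sum_{u=1}^{\bar m}u^{-1/r}\le472\,\bar m^{1-1/r}.$$

Next consider the rounds with $\ell_t=\ell_*$, if there are any. In this case $\bar m=2^{r\ell_*}$. There are at most $S$ such rounds, and $2^{1-\ell_*}\le1/(18K)$. For all of them but the last, $\theta_t\le\ln(u_t/u_{t+1})$ and $u_{t+1}\ge\bar m$. So they contribute at most

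$$\frac S{18K}+116\,\bar m^{1-1/r}\big(1+\ln(m/\bar m)\big).$$

Inserting both estimates in (12) gives

$$S\le18\cdot593\,K\,\bar m^{1-1/r}\big(1+\ln(m/\bar m)\big).$$

The first bound in (9) follows from $1+\ln y\le2y^{1-1/r}$ for $y\ge1$. The second follows from $\bar m\le(72K)^r$. □

The second bound in (9) extends to infinite families. The number $d$ of parameters then enters the evaluation count linearly, and the exponent of $\epsilon$ depends only on $r$.

**Corollary 1** *Suppose that A1 and A4 hold and $r\ge2$. Let $\{h_a: a\in\Theta\}$, with $\Theta\subseteq[0,1]^d$, be outer functions. Assume that, for some $\kappa\ge1$,*

$$|h_a(b)-h_{a'}(b)|\le\kappa D\|a-a'\|_\infty\quad\text{whenever }\|b-c(x_0)\|_\infty\le2D.$$

*Then $O\big(n\,d\,K^r\log(2\kappa K)\big)$ evaluations suffice to find an $(\epsilon,\epsilon/(4L))$-critical point for every $a\in\Theta$. The implied constant depends only on $r$.*

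*Proof* Cover $[0,1]^d$ by $\lceil40\kappa K\rceil^d$ cubes of side $1/(40\kappa K)$. Choose one parameter from each cube that meets $\Theta$, and apply Theorem 1 to the resulting list.

Let $a\in\Theta$, let $a'$ be the parameter chosen in its cube, and let $x$ be the point returned for $h_{a'}$. Then $x\in\mathcal L$. By Lemma 2, $\|J_c(x)s\|_\infty\le4\sqrt{LD}\,\Delta\le D$ for $\|s\|\le\Delta$. Hence replacing $h_{a'}$ by $h_a$ changes $\psi_\Delta(x)$ by at most $D/(20K)=\epsilon\Delta/5$. The claim follows from (10). □

## 5 One output and all outer functions

When $r=1$, the derivatives of the unsolved functions have an upper envelope, which can replace the price. In this section $h'$ denotes the right derivative, and

$$\bar L=\max\{L,\sqrt{LD}\},\qquad\Delta=\epsilon/(48\bar L).$$

**Algorithm 2** (Sweep over All Outer Functions)

**Step 0** Build the model at $x_0$. Let $U_1$ be the set of all outer functions $h$ with $\eta^h_1(x_0)>\epsilon/2$. Set $t:=1$.

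**Step 1** If $U_t=\emptyset$, stop. Otherwise, define

$$v_t(b)=\sup_{h\in U_t}h'(b),\qquad H_t(b)=\int_{c(x_0)}^b v_t.$$

**Step 2** From whichever of $x_0$ and $x_{t-1}$ has the smaller value of $\Phi_{H_t}$, take one step of radius $\Delta$ for $H_t$. Call the new point $x_t$, and build its model.

**Step 3** Set $U_{t+1}=\{h\in U_t:\eta^h_1(x_t)>\epsilon/2\}$ and $t:=t+1$. Go to Step 1.

The function $v_t$ is nondecreasing with values in $[-1,1]$, so $H_t$ is an outer function. It is determined by the models already built and costs no evaluations. We make no claim about the arithmetic cost of computing it.

**Lemma 6** *Suppose that A1 and A4 hold, $r=1$ and $U_t\neq\emptyset$. Then the starting point $x$ chosen in Step 2 satisfies $\eta^{H_t}_\Delta(x)>\epsilon\Delta/8$.*

*Proof* Write $H=H_t$ and $b=c(x)$. Let $g$ and $a$ be the model gradients of $f$ and $c$ at $x$. Since $\Phi_H(x)\le\Phi_H(x_0)$, we have $x\in\mathcal L$. Lemma 2 gives $\|a\|\le5\bar L$.

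Let $s_*$ be the step. By optimality, some $y\in\partial H(b+a^Ts_*)\subseteq[-1,1]$ satisfies $(g+ya)^Ts_*=-\Delta\|g+ya\|$. Therefore

$$\eta^H_\Delta(x)=\Delta\|g+ya\|+\gamma,\qquad\gamma\equiv\max_{\sigma\in\mathbb R}\{H(b)+y\sigma-H(b+\sigma)\}\ge0.$$

Assume that the lemma fails. Then

$$\|g+ya\|\le\frac\epsilon8,\qquad\gamma\le\frac{\epsilon\Delta}8=\frac{\epsilon^2}{384\bar L}.\tag{13}$$

Take any $h\in U_t$. Since $\eta^h_1(x)>\epsilon/2$, there is $s$ with $\|s\|\le1$ and $g^Ts+h(b+a^Ts)-h(b)<-\epsilon/2$. With $\sigma=a^Ts$, the first inequality in (13) gives

$$h(b+\sigma)-h(b)-y\sigma<-3\epsilon/8.\tag{14}$$

If $\sigma\le0$, then $h'\le v_t$ implies $h(b+\sigma)-h(b)\ge H(b+\sigma)-H(b)\ge y\sigma-\gamma$, contradicting (14). So $0<\sigma\le5\bar L$. Since $h'-y\ge-2$, it follows from (14) that $\sigma>\epsilon/8$ and

$$\int_{b+\epsilon/8}^{b+\sigma}(h'-y)<-\epsilon/8.$$

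As $h'$ is nondecreasing, $h'\le y-\epsilon/(40\bar L)$ on $[b,b+\epsilon/8]$. This holds for every $h\in U_t$, and hence for $v_t$. Taking $\sigma=\epsilon/8$ in the definition of $\gamma$ gives $\gamma\ge\epsilon^2/(320\bar L)$, which contradicts (13). □

**Theorem 2** *Suppose that A1 and A4 hold and $r=1$. Then Algorithm 2 stops after at most*

$$(n+1)\big(1+4608\,\bar LD\epsilon^{-2}\big)$$

*evaluations. For every outer function $h$, one of the iterates is $\epsilon$-critical, and it can be identified from the stored models.*

*Proof* By Lemma 6 and (3), the step in iteration $t$ decreases $\Phi_{H_t}$ by at least

$$\big(\tfrac18-\tfrac1{32}-\tfrac1{48}\big)\epsilon\Delta\ge\frac{\epsilon^2}{768\bar L}.$$

In particular, $x_t\in\mathcal L$. The sets $U_t$ decrease, so $1\ge v_1\ge v_2\ge\dots\ge-1$. After $T$ iterations,

$$\begin{aligned}\frac{T\epsilon^2}{768\bar L}&\le\sum_{t=1}^T\big[\Phi_{H_t}(x_{t-1})-\Phi_{H_t}(x_t)\big]\\&=f(x_0)-\Phi_{H_T}(x_T)+\sum_{t=1}^{T-1}(H_{t+1}-H_t)(c(x_t))\\&\le2D+\int_{c(x_0)-D}^{c(x_0)+D}(v_1-v_T)\le6D.\end{aligned}$$

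This proves the evaluation bound. At termination, every $h$ satisfies $\eta^h_1(x_t)\le\epsilon/2$ for some $t\ge0$. By Lemma 1, that iterate is $\epsilon$-critical for $h$. □

## 6 A lower bound

We place independent hard smooth problems above different points in the range of $c$. For this purpose, the hard problems must be bounded perturbations of one fixed quadratic, and the next lemma provides them in that form. The chain of hidden directions comes from Carmon et al. (2020). The single-problem bound, and the idea of hiding each direction until the previous one has been located, are due to Xia and Yuan (2026).

We use two facts about a uniformly distributed unit vector $u\in\mathbb R^d$. For $t>0$ and $1\le j<d$,

$$\Pr(u_1>t)\le e^{-dt^2/2},\qquad\Pr\big(u_1^2+\dots+u_j^2\ge2j/d\big)\le e^{-j/7}.\tag{15}$$

See Ball (1997, Lemma 2.2) and Dasgupta and Gupta (2003, Lemma 2.2). We also fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.

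**Lemma 7** *There are absolute constants $\delta\in(0,1/16]$ and $C_0\ge1$ with the following property. For all integers $k\ge1$ and $\nu\ge C_0k\ln(k+1)$, there is a random smooth function $P:\mathbb R^\nu\to\mathbb R$ such that*

$$|P|\le C_0k,\qquad\|\nabla P\|\le C_0\sqrt k,\qquad\|\nabla^2P\|\le C_0,\tag{16}$$

*and such that any algorithm making at most $k\lfloor\nu/20\rfloor$ evaluations of $P$ has probability at most $1/8$ of evaluating it at a point $z$ with*

$$\|z+\nabla P(z)\|\le\delta.\tag{17}$$

*Proof* **Construction.** Let $u^1,\dots,u^k$ be a uniformly random orthonormal system, and write $\xi_i=z^Tu^i$. Define

$$W(\xi)=-2\int_0^\xi\Big(1-\chi\big(\tfrac t{4\delta}\big)\Big)\chi\big(\tfrac t2\big)\,dt,\qquad R=\|z\|^2-\sum_{i}\xi_i^2+\sum_i\xi_i^2\chi\big(\tfrac{\xi_i}{2\delta}\big),$$

$$\Gamma_i=R+\sum_{j<i}\chi(\xi_j),\qquad B=\sum_i\chi(\Gamma_i)\,\xi_i\,\chi(4\xi_i^2),$$

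$$P(z)=\chi\Big(\frac{\|z\|^2}{C_1k}\Big)\Big[\sum_iW(\xi_i)-6\delta B\Big].$$

The function $W$ is bounded and nonincreasing. It vanishes for $\xi\le2\delta$, and $W'=-2$ on $[4\delta,1]$.

The $i$-th term of $B$ vanishes, with its derivatives, outside $O_i=\{\Gamma_i<1,\ |\xi_i|<1/2\}$. These open sets are disjoint, because $|\xi_i|<1/2$ forces $\Gamma_j\ge1$ for $j>i$. Each $\Gamma_i$ is nonnegative. Its Hessian is diagonal in an orthonormal basis extending the $u^j$, and is bounded independently of $\delta$, $k$ and $\nu$. Hence $\|\nabla\Gamma_i\|^2=O(\Gamma_i)$. It follows that $B$, $\nabla B$ and $\nabla^2B$ are bounded by a constant $C_B$ independent of $\delta$, $k$ and $\nu$.

Fix $\delta\le1/16$ with $\delta(1+6C_B)\le1/4$. The bracket in $P$ has value $O(k)$, gradient $O(\sqrt k)$ and Hessian $O(1)$. By the product rule, the bounds (16) hold with some constant $C_2$ that does not depend on $C_1\ge1$. Set $C_1=2(C_2+2)^2$.

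**Location of the points (17).** Let $z$ satisfy (17). Then $\|z\|\le(C_2+1)\sqrt k$, so the first factor of $P$ equals 1 near $z$. The gradient of $\frac12\|z\|^2+\sum_iW(\xi_i)$ then has norm at most $\delta+6\delta C_B\le1/4$. Therefore

$$R\le\|z\|^2-\sum_i\xi_i^2+\sum_i\big(\xi_i+W'(\xi_i)\big)^2\le\frac1{16}.$$

In particular, each $\xi_i$ lies in $[-1/4,4\delta)\cup(1,\infty)$. Suppose that some $\xi_i<4\delta$, and take the first such $i$. Then $\Gamma_i=R<1/2$, so $B=\xi_i$ near $z$. The component of $z+\nabla P(z)$ along $u^i$ is $\xi_i+W'(\xi_i)-6\delta<-2\delta$, contradicting (17). We have shown that (17) implies

$$\|z\|^2\le C_1k,\qquad R\le1/16,\qquad\xi_i>1\ \text{ for all }i.\tag{18}$$

**Cost of reaching them.** We may fix the random choices of the algorithm. Divide its queries into $k$ stages of length $N_0=\lfloor\nu/20\rfloor$. Consider a simulated run in which the queries of stage $i$ are answered by the formula for $P$ with all sums restricted to indices at most $i$. Call a query $z$ of stage $i$ *bad* if $\|z\|^2\le C_1k$ and at least one of the following holds:

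(I) $\xi_j>\delta$ for some $j>i$;

(II) $\xi_i>1/2$ and $\|z\|^2-\sum_{j\le i}\xi_j^2<1$.

A query that is not bad is answered correctly. This is clear if $\|z\|^2>C_1k$. Otherwise, the failure of (I) shows that the indices $j>i$ contribute nothing to $R$ or to $\sum_jW(\xi_j)$. The failure of (II) then gives $\Gamma_j\ge R+\chi(\xi_i)\ge1$ for $j>i$, so they contribute nothing to $B$ either. Moreover, a point satisfying (18) is bad in every stage. It therefore suffices to bound the probability that the simulated run contains a bad query.

Take $C_0$ large enough that $\nu\ge2k$. Given $u^1,\dots,u^i$, the queries of stage $i$ are fixed, and each later $u^j$ is a uniform unit vector in a space of dimension at least $\nu/2$. By (15), the probability of any bad query of type (I) is at most $k^2\nu\exp(-\delta^2\nu/(4C_1k))$.

For type (II), condition on $u^1,\dots,u^{i-1}$, and let $E$ be their orthogonal complement. The answers in stage $i$ depend on $u^i$ only through $\xi_i$. Orthonormalize the projections of the successive queries onto $E$, adding a new direction by a fixed rule when a projection is dependent on the earlier ones. This gives $e^1,\dots,e^{N_0}$, each determined by the inner products of $u^i$ with its predecessors. Given these inner products, the remaining component of $u^i$ is uniform on a sphere in the remaining subspace. By induction, the $N_0$ inner products are distributed like the first $N_0$ coordinates of a uniform unit vector in $E$.

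If (II) occurs, the sum of their squares exceeds $\xi_i^2/(1+\xi_i^2)>1/5\ge2N_0/\dim E$. By (15), this has probability at most $e^{-N_0/7}$. The total probability of a bad query is thus at most

$$k^2\nu\exp\big(-\delta^2\nu/(4C_1k)\big)+ke^{-N_0/7},$$

which is below $1/8$ when $C_0\ge C_2$ is large enough. □

**Theorem 3** *For each $r\ge1$ there is a constant $C_r$ with the following property. Suppose that*

$$\rho\ge\epsilon/L,\qquad D\ge C_r\epsilon\rho,\qquad n\ge C_rK\ln(K+1).$$

*Then, for every $m$, there are outer functions $h_1,\dots,h_m$ for which the following holds. Any randomized algorithm that, for all $(f,c)$ satisfying A1 and A4, returns with probability at least $1/2$ an $(\epsilon,\rho)$-critical point for each $h_j$, needs in the worst case at least*

$$C_r^{-1}\,n\,K\,\min\Big\{m^{1-1/r},\ \Big(\frac D{\epsilon\rho}\Big)^{r-1}\Big\}\tag{19}$$

*evaluations.*

*Proof* Constants in this proof may depend on $r$. Let $\nu=n-r$, and let $k$ and $q$ be positive integers to be chosen. Set $\Lambda=2\sqrt r\,C_0\|\chi'\|_\infty\ge1$, and let $e_1,\dots,e_{q^r}$ be the points of the grid $2\Lambda k\{1,\dots,q\}^r$. With independent copies $P_j$ of the function in Lemma 7, define on $\mathbb R^r\times\mathbb R^\nu$

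$$F(b,z)=\frac12\|z\|^2+\sum_{j=1}^{q^r}\chi\Big(\frac{\|b-e_j\|}{\Lambda k}\Big)P_j(z)+\frac12\big(\|b\|-2\Lambda kq\sqrt r\big)_+^2.\tag{20}$$

The open balls of radius $\Lambda k$ about the $e_j$ are disjoint. By (16), $\nabla F$ is Lipschitz with a constant $C_3\ge1$ independent of $k$ and $q$. Also, the $b$-gradient of the middle term of (20) has norm at most $1/(2\sqrt r)$. We have $F(0)=0$, and the middle term is at least $-C_0k$. Because of the last term, $F(b,z)\le\|b\|_\infty$ implies $\|b\|\le C_4kq$, for a constant $C_4\ge C_0$.

We now rescale. Put

$$\delta_r=\frac\delta{\sqrt r},\qquad\lambda=\frac{C_3\epsilon}{\delta_rL},\qquad\omega=\frac{\lambda\epsilon}{\delta_r},\qquad\rho'=\frac\rho\lambda.$$

Take $x_0=0$, write $x=\lambda(b,z)$, and define

$$f(x)=\omega F(b,z),\qquad c(x)=\omega b,\qquad h_j(y)=\|y-\omega e_j\|/\sqrt r.$$

Then the $h_j$ are outer functions and A1 holds. Assumption A4 holds if $C_4\omega kq\le D$. For a small constant $\gamma>0$, choose

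$$q=\Big\lfloor\min\Big\{m^{1/r},\frac{\gamma D}{\epsilon\rho}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac D{C_4\omega q}\Big\rfloor,$$

and complete the list arbitrarily to $m$ outer functions. We have $q\ge1$ if $C_r\ge1/\gamma$. Since $\rho'\ge\delta_r/C_3$ and $D/(\omega q)\ge\delta_r\rho'/\gamma$, a small enough $\gamma$ ensures $k\ge\max\{1,2\rho'\}$. Then $k$ is of order $K/q$, and $k\le K$. So Lemma 7 applies when $C_r$ is large.

A point $x$ is $(\epsilon,\rho)$-critical for $h_j$ exactly when $(b,z)$ is $(\delta_r,\rho')$-critical for the problem $F(b,z)+\|b-e_j\|/\sqrt r$. Let $(b,z)$ be such a point, and suppose that $\|b-e_j\|\ge\rho'$. Move $b$ a distance $\rho'$ toward $e_j$. The norm term falls by $\rho'/\sqrt r$, while the linearized middle term of (20) rises by at most half of this. The linearized last term does not rise, since that term is convex and minimal at $e_j$. The net decrease exceeds $\delta_r\rho'$, a contradiction.

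Hence $\|b-e_j\|<\rho'\le\Lambda k/2$, and $\nabla_zF(b,z)=z+\nabla P_j(z)$. Steps in $z$ alone now show that $z$ satisfies (17) for $P_j$.

Finally, let the algorithm use at most $T$ evaluations, and append one evaluation at each of its outputs for $h_1,\dots,h_{q^r}$. Each evaluation involves at most one $P_j$. So, for some $j$, the expected number of evaluations involving $P_j$ is at most $T/q^r+1$. By Markov's inequality, with probability at least $1/2-1/4$ the algorithm succeeds and makes at most $4(T/q^r+1)$ such evaluations.

Regarding the other $P_i$ as internal randomness, we obtain an algorithm that evaluates $P_j$ at a point satisfying (17), within that many evaluations, with probability at least $1/4$. By Lemma 7,

$$4(T/q^r+1)>k\lfloor\nu/20\rfloor.$$

For large $C_r$, this makes $T$ at least a constant times $nKq^{r-1}$, which proves (19). □

**Corollary 2** *Fix $r\ge2$, and suppose that $n\ge C_rK\ln(K+1)$. Consider the worst-case number of evaluations under A1–A3, for either deterministic or randomized algorithms.*

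(a) *If $D\ge C_r\epsilon$ and $m\le(D/\epsilon)^r$, then finding $\epsilon$-critical points for $m$ outer functions takes $\Theta(nKm^{1-1/r})$ evaluations.*

(b) *If $K\ge C_r$, then for every $m$, finding $(\epsilon,\epsilon/L)$-critical points takes $\Theta\big(nK\min\{m,K^r\}^{1-1/r}\big)$ evaluations, up to a factor $1+\ln m$.*

*Proof* Since A4 implies A3, it suffices to combine Theorems 1 and 3, with $\rho=1$ for (a) and $\rho=\epsilon/L$ for (b). □

For $r=1$, Theorem 3 shows in the same way that Theorem 2 is optimal up to a constant factor when $C_r\epsilon\le D\le L$ and $n$ is large.

## 7 Conclusions

We have determined how far evaluations can be shared among composite problems that differ only in the outer function. For fixed $r\ge2$, in high dimension and for $m\le(D/\epsilon)^r$, a list of $m$ problems costs as much as $m^{1-1/r}$ single problems in the worst case. No similarity between the outer functions is needed. For $r=1$ and under A4, all outer functions together cost the same order in $n$ and $\epsilon$ as one.

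Two questions remain open. For $r\ge2$ and $m$ much larger than $\epsilon^{-r}$, our bounds for $\epsilon$-criticality leave a gap between $n\epsilon^{-(r+1)}$ and $n\epsilon^{-2r}\log m$. We also do not know whether the logarithm in Corollary 2(b) can be removed. On the practical side, the algorithms use $L$ and $D$, the constants have not been optimized, and no numerical tests have been made.

## References

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. Combinatorica 4:259–264

Ball K (1997) An elementary introduction to modern convex geometry. In: Levy S (ed) Flavors of geometry. Cambridge University Press, Cambridge, pp 1–58

Bousquet O, Elisseeff A (2002) Stability and generalization. J Mach Learn Res 2:499–526

Bronshtein EM (1976) ε-entropy of convex sets and functions. Sib Math J 17:393–398

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Math Program 184:71–120

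Cartis C, Gould NIM, Toint PhL (2011) On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM J Optim 21:1721–1739

Custódio AL, Diouane Y, Garmanjani R, Riccietti E (2021) Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. J Optim Theory Appl 188:73–93

Dasgupta S, Gupta A (2003) An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct Algorithms 22:60–65

Davar D, Grapiglia GN (2024) TRFD: a derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165

Few L (1955) The shortest path and the shortest road through n points. Mathematika 2:141–144

Garmanjani R, Júdice D, Vicente LN (2016) Trust-region methods without using derivatives: worst case complexity and the nonsmooth case. SIAM J Optim 26:1987–2011

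Giesen J, Jaggi M, Laue S (2012) Approximating parameterized convex optimization problems. ACM Trans Algorithms 9(1):10

Grapiglia GN, Yuan J, Yuan Y (2016) A derivative-free trust-region algorithm for composite nonsmooth optimization. Comput Appl Math 35:475–499. doi:10.1007/s40314-014-0201-4

Peng Y, Tang Z, Jia W (2026) Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550

Srinivas V, Blum A (2025) Competitive strategies to use "warm start" algorithms with predictions. In: Proceedings of SODA 2025. arXiv:2405.03661

Xia Y, Yuan X-T (2026) On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652

Yildirim EA, Wright SJ (2002) Warm-start strategies in interior-point methods for linear programming. SIAM J Optim 12:782–810

Yuan Y (1985) Conditions for convergence of trust region algorithms for nonsmooth optimization. Math Program 31:220–228
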